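\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Synth}{\textsc{Synth}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\carry}{\mathsf{carry}}
\newcommand{\idle}{\mathsf{idle}}

\title{\textbf{Without Auxiliary Variables, Parameterized Synthesis of
Silent Self-Stabilizing Unidirectional Rings Is Decidable Only for
One Process Type and One Predecessor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

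\begin{abstract}
We determine when silent self-stabilizing protocols for unidirectional
rings can be synthesized automatically. The input is a finite domain and a
local legitimacy predicate for each process type. The question is whether
some protocol over that domain, with no auxiliary variables, is silent
exactly in the legitimate configurations and reaches them on rings of every
size under an unrestricted interleaving scheduler. Klinkhamer and Ebnenasir
showed that this is decidable when all processes are identical and read one
predecessor, although verifying a given protocol is undecidable.

We prove that theirs is the only decidable case. With $l\ge0$ distinguished
processes, $q\ge1$ repeatable process types and $r\ge1$ readable
predecessors, synthesis is $\Pi^0_1$-complete whenever
$(l,q,r)\neq(0,1,1)$. In particular it is undecidable in the architecture
of Dijkstra's token ring, even if every undistinguished process is required
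only to hold its predecessor's value plus one. The proof uses the ring size
to test the entries of an unknown transition table one at a time.

We also show that, with a distinguished process and one readable
predecessor, two auxiliary bits per process remove the obstruction. One
explicit construction then realizes every specification that has a
legitimate configuration on each ring. For Dijkstra's architecture, this
makes synthesis coNP-complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A self-stabilizing protocol~\cite{dijkstra} reaches a legitimate
configuration from any starting point. Its designer usually begins with a
description of the legitimate configurations and wants a single set of
local rules that works for every number of processes. \emph{Parameterized
synthesis} is the problem of finding such rules or reporting that none
exist. The hard requirement is to exclude livelocks at all sizes at once.

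\paragraph{Background.}
Klinkhamer and Ebnenasir proved two contrasting theorems about
unidirectional rings of identical processes, each reading one predecessor.
Livelock freedom of a given protocol is
$\Pi^0_1$-complete~\cite{ke-verification}. Yet it is decidable whether a
local legitimacy predicate has a silent self-stabilizing
protocol~\cite{ke-synthesis}. They extended decidability to chains and
trees and proved synthesis undecidable on bidirectional
rings~\cite{ek-topology}. These results suggest that one-way communication
lets a synthesizer avoid the protocols that are hard to verify.

Farahat~\cite{farahat} recently gave a livelock analysis based on a product
graph, and extended it to rings with a distinguished process within a
general model of $(l,q)$-asymmetry. He argues that the instances on which
it is inconclusive do not arise in protocols designed for convergence. He
also asks whether having to converge to a predicate restricts the livelock
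behavior of synthesized protocols. We study the underlying question: can a
legitimacy predicate \emph{force} a protocol to be hard to verify?

\paragraph{Our observation.}
At first sight it cannot. Given the predecessor's value, the predicate
tells a process which values it may end up with. It does not say how the
choice among them should depend on the value being overwritten, and the
undecidability of verification rests on that dependence. In the symmetric
case the synthesizer can simply ignore the old value when choosing the new
one.

With a distinguished process, the requirement to work at \emph{every} ring
size supplies the missing constraint. Let all other processes add one
modulo $m$. On a ring of size $K$, a value $a$ written by the distinguished
process comes back to it as $a+K-1$. For any pair $(y,a)$, some ring sizes
therefore make that process read $y$ while holding $a$. We design the
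predicate so that, at those sizes, every response but one causes a
livelock. Together these tests dictate a transition table, and one further
class of ring sizes runs it.

\paragraph{Our contribution.}
Consider rings with $l\ge0$ distinguished processes and $q\ge1$ repeatable
types, in which each process reads $r\ge1$ predecessors. All results
concern silent stabilization under an unrestricted interleaving scheduler.
\begin{enumerate}[nosep]
\item \emph{Classification.} Without auxiliary variables, synthesis is
$\Pi^0_1$-complete for every $(l,q,r)\ne(0,1,1)$
(Theorem~\ref{thm:main}). The remaining case is the known decidable one.

\item \emph{A second process type suffices.} For $r=1$, hardness holds when
all types but one have the predicate $x_i=x_{i-1}+1$. It persists if the
protocol need only work on large rings and may converge to a subset of the
legitimate configurations (Theorem~\ref{thm:leader}).

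\item \emph{Limits of verifiers.} In each undecidable case there is no
computable cutoff for synthesis. For every sound livelock-freedom verifier,
some realizable specification has no solution that the verifier certifies
(Corollary~\ref{cor:limits}).

\item \emph{Two auxiliary bits.} For $l\ge1$ and $r=1$, two extra bits per
process suffice to realize every specification that is satisfiable on all
rings (Theorem~\ref{thm:bits}). The number of bits does not depend on the
specification.
\end{enumerate}
The lower bounds cover nondeterministic and non-self-disabling protocols.
The protocols we construct are deterministic and self-disabling.

\section{Definitions}
\label{sec:defs}

\subsection{Rings and Protocols}

We use the $(l,q)$-asymmetry model of~\cite{farahat} and add a read radius.

\begin{definition}[Architecture]
An \emph{architecture} $(l,q,r)$ has $l\ge0$ \emph{distinguished} types,
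$q\ge1$ \emph{repeatable} types and a radius $r\ge1$. A \emph{ring} is a
cyclic sequence of typed processes $P_0,\dots,P_{K-1}$ with $K>r$. Each
distinguished type occurs exactly once and each repeatable type at least
once, in any order. Process $P_i$ holds $x_i\in\Z_m$, and its \emph{view}
is $(x_{i-r},\dots,x_i)$, with indices modulo $K$.
\end{definition}

Dijkstra's token ring has architecture $(1,1,1)$.

\begin{definition}[Protocol]
A \emph{protocol} gives each type $\tau$ a set
$T_\tau\subseteq\Z_m^{r+1}\times\Z_m$ of \emph{transitions}. A process of
type $\tau$ with view $v$ is \emph{enabled} if $(v,w)\in T_\tau$ for some
$w$, and it may then \emph{move} by writing $w$. The protocol is
\emph{deterministic} if $w$ is always unique. It is \emph{self-disabling}
if a process is disabled immediately after each of its moves.
\end{definition}

Processes move one at a time, from an arbitrary configuration and with no
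fairness assumption. A configuration is \emph{terminal} if no process is
enabled. A \emph{livelock} is an infinite execution. A ring has one exactly
when its configuration graph has a cycle.

To \emph{settle} a process is to let it move alone until it is disabled.
On a ring without livelocks this always ends. When a protocol is
nondeterministic, we fix one way of settling for each type and view.

\subsection{The Synthesis Problem}

\begin{definition}[Specification]
A \emph{specification} consists of $m$ and, for each type $\tau$, an
explicitly listed set $L_\tau\subseteq\Z_m^{r+1}$. A configuration is
\emph{legitimate} if the view of every process lies in the set for its
type.
\end{definition}

\begin{definition}[Realization]
A protocol \emph{realizes} a specification if, on every ring, it has no
livelock and its terminal configurations are exactly the legitimate ones.
It \emph{loosely realizes} the specification if, on all sufficiently large
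rings, it has no livelock and every terminal configuration is legitimate.
The problem $\Synth(l,q,r)$ asks whether a given specification is realized
by some protocol.
\end{definition}

\begin{theorem}[Classification]
\label{thm:main}
$\Synth(l,q,r)$ is $\Pi^0_1$-complete for every architecture other than
$(0,1,1)$, for which it is decidable. The same holds if protocols are
required to be deterministic and self-disabling.
\end{theorem}

\subsection{Livelocks and Tori}

The next lemma is the token-propagation argument
of~\cite{fe-local,ke-verification}. We include a proof because we need it
for rings with several types.

\begin{lemma}[Livelock array]
\label{lem:array}
Let $r=1$, and suppose a self-disabling protocol has a livelock on a ring
of size $K$. Then there are $x:\Z^2\to\Z_m$ and integers $N\ge1$ and $e$
such that, for all $i$ and $t$,
\[
 \bigl(x(i-1,t),\,x(i,t-1),\,x(i,t)\bigr)
 \text{ is a transition of }P_{i\bmod K},
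\]
and $x(i,t+N)=x(i,t)$ and $x(i+K,t)=x(i,t+e)$. In particular,
$x(i,t)\neq x(i,t-1)$.
\end{lemma}

\begin{proof}
Repeat a cycle of configurations forever in both directions. A move of
$P_i$ disables $P_i$ and can enable only $P_{i+1}$. The number of enabled
processes thus never increases, so it is constant. Hence every move of
$P_i$ finds $P_{i+1}$ disabled and leaves it enabled. It follows that all
processes move, and that the moves of $P_i$ and $P_{i+1}$ alternate.

Number the moves of $P_0$ by $\Z$ and call this row $0$. For all
$i\in\Z$, number the moves of $P_{i\bmod K}$ in row $i$ so that move $t$
of row $i$ is the first after move $t$ of row $i-1$. Let $x(i,t)$ be the
value written. Row $K$ is row $0$ with its numbering shifted, which gives
$e$. Take for $N$ the number of moves of one process in the cycle.
\end{proof}

A \emph{table} is a partial function $\varphi:Q\times Q\rightharpoonup Q$
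on a finite set. A \emph{torus} of $\varphi$ is an array $x:\Z^2\to Q$,
periodic in both coordinates, with
$x(i,t)=\varphi(x(i-1,t),x(i,t-1))$ everywhere. Our only external source of
undecidability is the following theorem. It is stated
in~\cite{ke-verification} for livelocks of symmetric deterministic
self-disabling protocols, which correspond to tori of their tables.

\begin{theorem}[Klinkhamer and Ebnenasir]
\label{thm:ke}
Deciding whether a given table has a torus is $\Sigma^0_1$-complete.
\end{theorem}

For a cyclic word $u\in Q^n$ with $n\ge1$, put
$(\Phi u)_j=\varphi(u_j,u_{j+1})$, with indices modulo $n$. Call $u$
\emph{immortal} if all iterates $\Phi^s u$ are defined. If there is an
immortal word, then by doubling it and passing to an iterate we obtain one
with
\begin{equation}
\label{eq:periodic}
 n\text{ even},\qquad \Phi^d u=u\ \text{ for some }d\ge1 .
\end{equation}
In that case we define $\Phi^s u$ for negative $s$ by periodicity.

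A table has a torus if and only if it has an immortal word. Indeed, the
antidiagonals of a torus are periodic, and $\Phi$ maps each to a rotation
of the next. Conversely, \eqref{eq:periodic} gives the torus
$x(i,t)=(\Phi^{i+t}u)_{-t}$.

\section{Forcing a Transition Table}
\label{sec:forcing}

In this section $r=1$ and $(l,q)\ne(0,1)$. Choose one type as the
\emph{leader} type, taking a distinguished one if $l\ge1$. Call all other
types \emph{counters}. At least one counter type is repeatable. We fix one
and call its processes \emph{fillers}. Every ring contains a leader, and
there are rings of every large size with exactly one leader.

\begin{theorem}[A second process type]
\label{thm:leader}
Let $r=1$ and $(l,q)\ne(0,1)$. From a table $\varphi$ one can compute a
specification, in which every counter type has the predicate
$x_i=x_{i-1}+1$, with the following properties.
\begin{enumerate}[nosep]
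\item If $\varphi$ has a torus, no protocol loosely realizes it.
\item If $\varphi$ has no torus, a deterministic self-disabling protocol
realizes it.
\end{enumerate}
\end{theorem}

\subsection{Running a Table on a Single Process}

A single leader reads its own earlier outputs after a delay. We first adapt
$\varphi$ to this setting. A \emph{helix} of a table $f$ is a sequence
$(a_t)_{t\in\Z}$ such that, for some fixed $e\ge1$, we have
$a_t=f(a_{t-e},a_{t-1})$ for all $t$.

\begin{lemma}
\label{lem:helix}
From $\varphi$ one can compute a table $f$ on a set $A$ and a map
$\rho:A\to\Z_4$ with the following properties. Here $D$ is the domain of
$f$ and $O(y)=\{f(y,a):(y,a)\in D\}$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $(y,a)\in D$, then $a\ne y$ and $a\notin O(y)$.
\item If $w\in O(y)$, then $\rho(w)=\rho(y)+1$.
\item If $\varphi$ has a torus, then $f$ has a helix.
\item If $f$ has a torus, then $\varphi$ has a torus.
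\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_0=(Q\cup\{\#\})\times(Q^2\cup\{\varnothing\})$. Call the two
components the \emph{letter} and the \emph{memory}. For $b,c,z\in Q$,
define $f_0(y,a)$ by the following three rules, and leave it undefined
otherwise.
\begin{center}
\begin{tabular}{ccc}
\toprule
letter of $y$ & memory of $a$ & $f_0(y,a)$\\
\midrule
$z$ & $\varnothing$ & $(\#,(z,z))$\\
$z$ & $(b,c)$ & $(\varphi(c,z),(b,z))$\\
$\#$ & $(b,c)$ & $(\varphi(c,b),\varnothing)$\\
\bottomrule
\end{tabular}
\end{center}
This is a transducer that remembers the first and the latest letter of a
word. Started with empty memory on the input $u\#$, it runs to the end
exactly when $\Phi u$ is defined. It then outputs the letters $\#\,\Phi u$
and finishes with empty memory.

Put $A=A_0\times\Z_2\times\Z_4$, let $\rho$ be the last component, and set
\[
 f\bigl((y,\pi,j),(a,\pi',j')\bigr)=(f_0(y,a),\pi,j+1)
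 \quad\text{when }\pi'\ne\pi\text{ and }f_0(y,a)\text{ is defined}.
\]
The $\Z_2$ component gives (a), and the $\Z_4$ component gives (b).

For (c), take $u$ as in~\eqref{eq:periodic}. Let $(\lambda_t)$ be the
sequence of letters that spells $(\Phi^s u)\#$ starting at position
$s(n+1)$, for each $s\in\Z$. Run the transducer on it, with empty memory at
the start of each block, and let $b_t\in A_0$ be its output at position
$t$. The letter of $b_t$ is $\lambda_{t+n}$. Hence
$b_t=f_0(b_{t-n},b_{t-1})$. Since $n$ is even,
$a_t=(b_t,\ t\bmod2,\ \lfloor t/n\rfloor\bmod4)$ is a helix of $f$ with
$e=n$.

For (d), project a torus of $f$ to a torus of $f_0$, and let
$\lambda(i,t)$ be its letters. If no letter is $\#$, only the second rule
is used. Then
$\lambda(i,t)=\varphi(\lambda(i-1,t-1),\lambda(i-1,t))$, so one period of a
row is an immortal word. Otherwise, note that $\lambda(i-1,t)=\#$ empties
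the memory at $(i,t)$. The first rule must be used next, so
$\lambda(i-1,t+1)\in Q$ and $\lambda(i,t+1)=\#$. Some row therefore
contains a factor $\#u\#$ with $u$ a nonempty word over $Q$, and the next
row contains $\#(\Phi u)\#$. By induction, $u$ is immortal.
\end{proof}

\subsection{Construction}

The specification is built from three kinds of \emph{marks}: the elements
of $A$, a \emph{dead mark} $\bot_y$ for each $y\in A$, and a \emph{relay
mark} $c_{y,a}$ for each $(y,a)\in D$. If there are $M$ marks, put $m=10^M$
and identify the marks with $1,10,\dots,10^{M-1}\in\Z_m$. We use the
following property.
\begin{quote}
(G)\quad If a signed sum of at most nine marks is zero in $\Z_m$, then
every mark has total coefficient zero in it.
\end{quote}
Indeed, the coefficient of the lowest surviving power would have to be
divisible by ten.

Define the \emph{responses} to $y$ and the \emph{wrong responses} to
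$(y,a)\in D$ by
\[
 R(y)=O(y)\cup\{\bot_y\},\qquad W(y,a)=R(y)\setminus\{f(y,a)\}.
\]
Certain values $z\in\Z_m$, called \emph{guards}, restrict the leader to a
set $S(z)$ of marks.
\begin{center}
\begin{tabular}{llll}
\toprule
kind & guard $z$ & one for each & $S(z)$\\
\midrule
table & $y$ & $y\in A$ & $R(y)$\\
alarm & $w+y-a$ & $(y,a)\in D$, $w\in W(y,a)$ & $\{c_{y,a}\}$\\
return & $c_{y,a}+y-a$ & $(y,a)\in D$ & $\{a\}$\\
\bottomrule
\end{tabular}
\end{center}
These guards are pairwise distinct. By (a) and (b), an alarm or return
guard involves three different marks. By (G), its value determines $a$ and
the unordered pair of positive marks. If only one of these lies in $A$, it
is $y$. If both do, $\rho(w)=\rho(y)+1$ tells them apart.

\begin{definition}[The specification]
Every counter type has the predicate $\{(p,p+1):p\in\Z_m\}$. The leader
type has the predicate
\[
 L_{\mathrm{lead}}=\{(z,b): z\text{ is not a guard, or }b\in S(z)\}.
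\]
\end{definition}

Appendix~\ref{sec:example} shows the construction for a single table entry.

\subsection{Every Solution Contains the Table}

Suppose that some protocol loosely realizes the specification. All rings in
this subsection have exactly one leader and are large enough for the
protocol to be correct on them. Let $g(z,b)$ be the value at which the
leader settles from the view $(z,b)$.

\begin{lemma}[Rigidity]
\label{lem:rigid}
A counter whose predecessor holds $p$ settles at $p+1$. For every guard $z$
and every $b$, we have $g(z,b)\in S(z)$.
\end{lemma}

\begin{proof}
A ring with $m$ consecutive fillers has a terminal configuration, since it
has no livelock. That configuration is legitimate, so fillers are disabled
on all views $(p,p+1)$.

Fix a view $(z^*,b^*)$ on which the leader is disabled. Suppose that a
counter type $\tau$ is disabled on $(p,o)$. Build a ring in the following
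order: a leader holding $b^*$; one settled process of each counter type
other than $\tau$; fillers counting up to $p$; a process of type $\tau$
holding $o$; and fillers counting up to $z^*$. Inserting further groups of
$m$ fillers makes the ring as large as needed. The configuration is
terminal and hence legitimate, so $o=p+1$. This proves the first claim. It
also shows that all counters are disabled on all views $(p,p+1)$.

If the leader is disabled on $(z,b)$, choose $K$ with $K-1\equiv z-b\pmod m$
and let $P_0$ be the leader. The configuration $x_i=b+i$ is terminal, so
$(z,b)\in L_{\mathrm{lead}}$. This proves the second claim.
\end{proof}

\begin{lemma}[Delay line]
\label{lem:delay}
There are no $k\in\Z_m$, $e\ge1$ and sequence $(a_t)_{t\in\Z}$ such that
$a_t=g(a_{t-e}+k,\,a_{t-1})$ and $a_t\ne a_{t-1}$ for all $t$.
\end{lemma}

\begin{proof}
Suppose they exist. Choose a large $K>e$ with $K-1\equiv k\pmod m$, and let
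$P_0$ be the leader. Write $\xi_i=x_i-i$ for $0\le i<K$. Settling a counter
$P_i$ performs the assignment $\xi_i:=\xi_{i-1}$. Let $C_t$ be the
configuration with
\[
 \xi_0=\dots=\xi_{K-e}=a_{t-1},\qquad
 \xi_{K-e+j}=a_{t-1-j}\quad(0<j<e).
\]
The leader's view is $(a_{t-e}+k,a_{t-1})$, so it settles at $a_t$. Next
settle the last $e-1$ counters in decreasing order, and then
$P_1,\dots,P_{K-e}$ in increasing order. The result is $C_{t+1}$. The
leader moves in every such round, so the ring has a livelock.
\end{proof}

\begin{proposition}[Forcing]
\label{prop:forcing}
$g(y,a)=f(y,a)$ for all $(y,a)\in D$.
\end{proposition}

\begin{proof}
Let $w=g(y,a)$ and $k=y-a$. By Lemma~\ref{lem:rigid}, $w\in R(y)$. If
$w\ne f(y,a)$, then $w+k$ is an alarm guard, and
\[
 g(a+k,a)=w,\qquad g(w+k,w)=c_{y,a},\qquad g(c_{y,a}+k,c_{y,a})=a .
\]
The sequence that repeats $a,w,c_{y,a}$ contradicts Lemma~\ref{lem:delay}
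with $e=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leader}(1)]
If $\varphi$ has a torus, then $f$ has a helix. Its consecutive terms
differ by (a). By Proposition~\ref{prop:forcing}, it contradicts
Lemma~\ref{lem:delay} with $k=0$.
\end{proof}

\subsection{The Tests Create No Other Livelocks}

We must now exhibit a protocol that is correct on all rings when $\varphi$
has no torus. This includes ring sizes that belong to no test. When $l=0$,
it also includes rings with many leaders at unrelated distances.

In the \emph{canonical protocol}, a process is enabled exactly when its
view violates its predicate. An enabled counter writes its predecessor's
value plus one. An enabled leader that reads an alarm or return guard $z$
writes the only element of $S(z)$. An enabled leader that reads a table
guard $y$ and holds $b$ writes
\[
 \begin{cases}
  f(y,b)&\text{if }(y,b)\in D,\\
  f(y,a)&\text{if }b=c_{y,a}\text{ for some }a,\\
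  \bot_y&\text{otherwise.}
 \end{cases}
\]
This protocol is deterministic and self-disabling, and its terminal
configurations are exactly the legitimate ones.

\begin{lemma}
\label{lem:guards}
Let $(y,a)\in D$ and let $b\ne a$ be a mark. Then $b+y-a$ is not a table
guard. It is not a guard at all in each of these cases:
\begin{enumerate}[nosep,label=(\roman*)]
\item $b=f(y,a)$;
\item $b=\bot_{y'}$ with $y'\ne y$;
\item $b$ is a relay mark other than $c_{y,a}$;
\item $b\in A$ and $\rho(b)=\rho(y)+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum has coefficient $-1$ at $a$. By (G), if it is a guard, it is an
alarm or return guard $b'+y'-a$ belonging to a pair $(y',a)\in D$, with
$\{b',y'\}=\{b,y\}$. If $y'=y$, then $b\in W(y,a)\cup\{c_{y,a}\}$.
Otherwise $b=y'\in A$ and $y=b'\in O(b)$, so $\rho(b)=\rho(y)-1$. Since
$\rho$ takes values in $\Z_4$, each of (i)--(iv) excludes both
possibilities.
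\end{proof}

\begin{proposition}
\label{prop:canonical}
If the canonical protocol has a livelock on a ring with at least one
leader, then $f$ has a torus.
\end{proposition}

\begin{proof}
Take the array of Lemma~\ref{lem:array}. Let $h_j(t)$, for $j\in\Z$, be its
leader rows in increasing order. This array is periodic in $j$ and in $t$.
Let $H_j$ be the set of values in $h_j$, and let $k_j\in\Z_m$ be the number
of counter rows between $h_j$ and $h_{j+1}$. Each counter row adds one. So
$h_{j+1}(t)$ is written by an enabled leader with view
\[
 \bigl(h_j(t)+k_j,\ h_{j+1}(t-1)\bigr).
\]
Consequently $H_j$ consists of marks, $|H_j|\ge2$, and every element of
$H_j+k_j$ is a guard.

\smallskip\noindent\textbf{Step 1.}
\emph{The set $H_j$ contains $c=c_{y,a}$ if and only if $H_j+k_j$ contains
the return guard $z_c=c+y-a$. In that case $k_j=y-a$.}

Take distinct $b,b'\in H_j$, and put $z=b+k_j$ and $z'=b'+k_j$. The
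equation $z-z'=b-b'$ involves at most eight marks, and $z_c$ is the only
guard that involves $c$. Comparing coefficients of $c$ gives
\[
 [z=z_c]-[z'=z_c]=[b=c]-[b'=c],
\]
where brackets denote truth values. As $b\ne b'$ and $z\ne z'$, we have
$b=c$ if and only if $z=z_c$. This proves the claim.

Thus, when $c_{y,a}\in H_j$, the marks listed in Lemma~\ref{lem:guards} are
absent from $H_j$. In particular, $H_j$ contains at most one relay mark.

\smallskip\noindent\textbf{Step 2.}
\emph{If some $H_j$ contains a relay mark, then all of them do.}

Suppose $h_j(t-1)=c_{y,a}$, and consider the guard that is read when
$h_j(t)$ is written. The table guard $y$ would produce $f(y,a)$. Another
table guard $y'$ would produce $\bot_{y'}$. An alarm guard would produce a
relay mark different from $h_j(t-1)$. These are excluded by (i)--(iii). So
it is a return guard, and $H_{j-1}$ contains a relay mark by Step~1.
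Induction and periodicity in $j$ give the claim.

\smallskip\noindent\textbf{Step 3.}
\emph{No $H_j$ contains a relay mark.}

Otherwise every $H_j$ contains exactly one, say $c_j=c_{y_j,a_j}$, and
$k_j=y_j-a_j$. The mark $c_{j+1}$ is written on reading an alarm guard, so
\[
 b+y_j-a_j=w+y_{j+1}-a_{j+1}
\]
for some $b\in H_j$ and $w\in W(y_{j+1},a_{j+1})$. By (G), $a_j=a_{j+1}$.
Call this common value $a$. Also by (G), either $y_j=y_{j+1}$, or $y_j=w$
and hence $\rho(y_j)=\rho(y_{j+1})+1$.

The only return guard in $H_j+k_j$ is $c_j+k_j$, and reading it produces
$a$. Hence $a\in H_j$ for every $j$. The only table guard in $H_j+k_j$ is
$a+k_j=y_j$, by Lemma~\ref{lem:guards}. Therefore
\[
 H_{j+1}\subseteq R(y_j)\cup\{a,c_{j+1}\}.
\]
Consider a move in row $h_{j+1}$ that reads $y_j$, and let $v\in R(y_j)$ be
the value written. By (a), $v\ne a$. The leader was enabled, so its old
value was outside $R(y_j)$ and was $a$ or $c_{j+1}$.

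If $y_j=y_{j+1}$, both old values give $v=f(y_{j+1},a)$, which (i) excludes
from $H_{j+1}$. If $y_j\ne y_{j+1}$, then either $v=\bot_{y_j}$, or
$v\in A$ and $\rho(v)=\rho(y_{j+1})+2$. These are excluded from $H_{j+1}$
by (ii) and (iv). In each case we have a contradiction.

\smallskip\noindent\textbf{Step 4.}
\emph{The leader rows form a torus of $f$.}

By Step~3 no alarm guard is read, and by Steps~1 and~3 no return guard is
read. So $H_j+k_j\subseteq A$. For distinct $b,b'\in H_j$, the marks
$y=b+k_j$ and $y'=b'+k_j$ satisfy $y-y'=b-b'$. By (G), $y=b$. Hence $k_j=0$
and $H_j\subseteq A$ for all $j$. No dead or relay mark occurs, so every
leader move uses the first case of the rule for table guards. That is,
$h_{j+1}(t)=f(h_j(t),h_{j+1}(t-1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leader}(2)]
If $\varphi$ has no torus, then neither has $f$, by
Lemma~\ref{lem:helix}(d). By Proposition~\ref{prop:canonical}, the
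canonical protocol has no livelock, so it realizes the specification.
\end{proof}

\section{Extension to Several Predecessors}
\label{sec:radius}

For $r\ge2$ no second type is needed. A process can see the current value
of $P_{i-2}$ together with an older copy kept by $P_{i-1}$. The
specification can therefore prescribe a computation directly. The
difficulty is that the scheduler decides how old the copy is.

\begin{theorem}[Several predecessors]
\label{thm:radius}
Let $r\ge2$, with any $l\ge0$ and $q\ge1$. From a table $\varphi$ one can
compute a specification, with the same predicate for all types, such that
no protocol realizes it if $\varphi$ has a torus, and a deterministic
self-disabling protocol realizes it otherwise.
\end{theorem}

\subsection{Construction}

Identify $\Z_m$ with $\{\gamma\}\cup(\Z_4\times\Z_2\times Q)$. The
components of a triple are its \emph{phase}, \emph{stamp} and
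\emph{letter}. Define $h(a,b)$ by
\begin{align*}
 h\bigl(a,(j,s,\lambda)\bigr)&=(j+1,s,\lambda)\quad\text{for even }j
   &&\text{(copy)},\\
 h\bigl((0,s+1,\mu),(1,s,\lambda)\bigr)&=(2,s+1,\lambda)
   &&\text{(filter)},\\
 h\bigl((2,s+1,\mu),(3,s,\lambda)\bigr)&=(0,s+1,\varphi(\lambda,\mu))
   &&\text{(compute)}.
\end{align*}
In all other cases, including those where $\varphi(\lambda,\mu)$ is
undefined, put $h(a,b)=\gamma$. The predicate $L$ holds at $P_i$ when
\[
 \gamma\in\{x_{i-r},\dots,x_{i-2}\}\qquad\text{or}\qquad
 x_i=h(x_{i-2},x_{i-1}).
\]

\subsection{A Torus Defeats Every Protocol}

\begin{lemma}
\label{lem:rigid2}
In a protocol that realizes this specification, each type is disabled
exactly on the views in $L$.
\end{lemma}

\begin{proof}
Regard a view as an arc from its first $r$ symbols to its last $r$ symbols.
The arcs in $L$ form a strongly connected graph on $\Z_m^r$, with a loop at
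$\gamma^r$. Indeed, any $r$ symbols may be appended to $\gamma^r$. From any
word we may repeatedly append $h$ of its last two symbols. A copy has the
same stamp as its source, so $\gamma$ is appended within three steps, and
only $\gamma$ is appended after that.

Any view $v$ can thus be completed, by arcs in $L$, to arbitrarily long
closed walks. This gives a configuration in which one process, of any
chosen type, has view $v$ and all other views lie in $L$. If $v\in L$, the
configuration is legitimate, so that process is disabled. If $v\notin L$,
the configuration is not terminal, and all other processes are disabled by
the previous case. So that process is enabled.
\end{proof}

Suppose $\varphi$ has a torus and some protocol realizes the specification.
By Lemma~\ref{lem:rigid2}, in a configuration without $\gamma$ each $P_i$
settles at $h(x_{i-2},x_{i-1})$. Take $u$ as in~\eqref{eq:periodic} and put
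\[
 v(j,t)=\bigl(2j\bmod4,\ t\bmod2,\ (\Phi^{\lfloor j/2\rfloor}u)_{t-j}\bigr).
\]
Let $v'(j,t)$ be the same triple with its phase increased by one. The
filter rule for even $j$ and the compute rule for odd $j$ give
\[
 h\bigl(v(j,t),v'(j,t-1)\bigr)=v(j+1,t).
\]

Call the pair $(P_{2j},P_{2j+1})$ \emph{stage} $j$. It has \emph{height}
$t$ if it holds $(v(j,t),v'(j,t-1))$. Suppose stage $j$ has height $t$ and
stage $j-1$ has height $t+1$. Settling $P_{2j+1}$ and then $P_{2j}$ raises
stage $j$ to height $t+1$.

Give stage $j$ the height $-\lfloor j/2\rfloor$. This is a well-defined
configuration on a ring whose number of stages is a large multiple of
$2dn$. We can raise all even stages, then all odd stages, and repeat
forever. This livelock proves the first half of Theorem~\ref{thm:radius}.

\subsection{Every Livelock Yields a Torus}

Let a process write $h(x_{i-2},x_{i-1})$ whenever its view is outside $L$.
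This protocol is deterministic and self-disabling, and its terminal
configurations are the legitimate ones. Suppose it has a cycle of
configurations, and repeat the cycle forever in both directions. We show
that $\varphi$ has an immortal word, which completes the proof of
Theorem~\ref{thm:radius}.

\smallskip\noindent\textbf{Step 1.} \emph{Every process moves.}

Call a process \emph{still} if it never moves. A process that is not still
writes at least two different values, and writes every value that it holds.
If two adjacent processes were still, the next would be still, and so would
all others. Hence no two adjacent processes are still.

Suppose $P_0$ is still and holds $b$. Since $P_1$ moves, $h(\cdot,b)$ is
not constant. So $b$ has an odd phase $j$ and some stamp $s$. All values of
$P_1$ other than $\gamma$ have phase $j+1$ and stamp $s+1$.

Suppose $P_2$ moves. Its values other than $\gamma$ are copies, of odd
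phase and stamp $s+1$. Then $P_3$ can write only $\gamma$, so it is still.
For a fixed second argument, $h$ is constant on first arguments that are
$\gamma$ or have odd phase. So $P_4$ is still as well, which is impossible.
Thus $P_2$ is still, and by repetition so is $P_4$.

Since $P_3$ writes a value other than $\gamma$, and the value of $P_2$ has
odd phase, that phase is $j+2$. After shifting indices by two if necessary,
we may assume $j=1$. By the filter rule, $P_1$ then has only one value
other than $\gamma$. As $P_3$ moves only when $x_1\ne\gamma$, it can write
only one value. So $P_2$ and $P_3$ are both still, a contradiction.

\smallskip\noindent\textbf{Step 2.} \emph{No block of values is skipped.}

Write $P_i$ for $P_{i\bmod K}$, where $i\in\Z$. Call a value of $P_i$
\emph{aligned} if its phase is $i\bmod4$. Choose the numbering so that some
process writes an aligned value. Such a write requires an aligned value at
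the predecessor, which was itself written, by Step~1. By induction and
periodicity in $i$, every $P_i$ writes aligned values.

Let $i$ be even. List the aligned writes of $P_i$ in time order, and call a
maximal run with equal stamps a \emph{block}. An aligned write of $P_{i+2}$
reads an aligned value of $P_i$. It also reads, at $P_{i+1}$, a copy of an
earlier aligned value of $P_i$ with the opposite stamp. So both stamps
occur at $P_i$, and its blocks can be numbered by $\Z$. Let $n_i>0$ be the
number of blocks per cycle.

Call a write of $P_{i+1}$ a \emph{used copy} if it is read by an aligned
write of $P_{i+2}$. Suppose a used copy comes from block $\beta$ and is
read together with a value from block $\beta'$. Then $\beta'>\beta$. The
next used copy is made after this read, so it comes from a block numbered
at least $\beta'$. Thus the used copies come from strictly increasing
blocks, and there are at most $n_i$ of them per cycle.

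The aligned writes of $P_{i+2}$ that read a given used copy are consecutive
and have the same stamp. Hence $n_{i+2}\le n_i$. Since $n_{i+4K}=n_i$,
equality holds throughout. It follows that each block $\beta$ of $P_i$
supplies exactly one used copy. That copy is read only with values from
block $\beta+1$, and the writes that read it form exactly one block of
$P_{i+2}$.

\smallskip\noindent\textbf{Step 3.} \emph{The blocks spell an immortal
word.}

For $i\equiv0\pmod4$, the output of the filter depends only on the used
copy. So every block of $P_{i+2}$ repeats a single value. By Step~2 and the
compute rule, the same then holds for $P_{i+4}$. For each even $i$, the
blocks of $P_i$ in one cycle therefore spell a cyclic word $u^{(i)}$ over
$Q$. Up to rotation, Step~2 gives $u^{(i+2)}=u^{(i)}$ for $i\equiv0$ and
$u^{(i+2)}=\Phi u^{(i)}$ for $i\equiv2\pmod4$. Hence $u^{(0)}$ is immortal.
\qed

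\section{The Classification}
\label{sec:classification}

The decidable case is due to Klinkhamer and Ebnenasir~\cite{ke-synthesis}.
We give their argument in our notation, so that the whole classification is
proved for a single definition of the problem. Its first half works for any
radius.

\begin{lemma}
\label{lem:constant}
In the architecture $(0,1,r)$, a protocol with no livelock on any ring is
disabled on some constant view.
\end{lemma}

\begin{proof}
By finiteness there is a periodic sequence $(s_n)$ in which $s_n$ is the
value reached by settling from the view
$(s_{n-r},\dots,s_{n-1},s_{n-1})$. Choose $K>r$ congruent to $1$ modulo the
period. Start from $x_i=s_i$ and settle the processes in cyclic order, with
$P_{n\bmod K}$ at step $n=K,K+1,\dots$. That process holds
$s_{n-K}=s_{n-1}$, so it settles at $s_n$. Only finitely many moves occur.
Hence the sequence is constant and the final configuration is terminal.
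\end{proof}

\begin{proposition}[Klinkhamer and Ebnenasir]
\label{prop:symmetric}
In the architecture $(0,1,1)$, a predicate $L$ is realizable if and only if
$(\gamma,\gamma)\in L$ for some $\gamma$. The protocol can then be chosen
deterministic and self-disabling.
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{lem:constant}. For sufficiency, regard
$L$ as a directed graph and delete the arcs that lie on no cycle. Let $C$
be the strongly connected component of $\gamma$. For
$p\in C\setminus\{\gamma\}$, let $\eta(p)$ be the next vertex on a shortest
path to $\gamma$. For every other $p$, let $\eta(p)=\gamma$. Add the arcs
$(p,\eta(p))$ and call the result $L'$. No arc of $L'$ leaves $C$, so $L'$
and $L$ have the same closed walks.

Let a process with view $(p,o)\notin L'$ write $\eta(p)$. The terminal
configurations are the legitimate ones. A livelock array would satisfy
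$x(i,t)=\eta(x(i-1,t))$, and so would equal $\gamma$ everywhere. This
contradicts $x(i,t)\ne x(i,t-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A specification has finitely many candidate protocols. So it is realizable
if and only if, for every $n$, some candidate is correct on all rings of
size at most $n$. This is a $\Pi^0_1$ condition. Hardness follows from
Theorem~\ref{thm:ke}, together with Theorem~\ref{thm:leader} for $r=1$ and
Theorem~\ref{thm:radius} for $r\ge2$. Both reductions produce deterministic
self-disabling solutions in the realizable case.
Proposition~\ref{prop:symmetric} decides the remaining architecture.
\end{proof}

A \emph{sound verifier} is a procedure, not necessarily terminating, that
accepts a protocol only if it has no livelock on any ring.

\begin{corollary}
\label{cor:limits}
Fix an architecture other than $(0,1,1)$.
\begin{enumerate}[nosep]
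\item There is no computable function $B$ such that every specification
that can be realized on the rings of size at most $B(m)$ is realizable.
\item For every sound verifier there is a realizable specification none of
whose realizing protocols is accepted.
\end{enumerate}
\end{corollary}

\begin{proof}
A function $B$ would decide $\Synth(l,q,r)$ by exhaustive search. For the
second claim, write configurations as words of type--value pairs. The
terminal configurations of a protocol and the legitimate configurations are
effectively regular languages, so their equality is decidable. Run the
verifier in parallel on all candidates that pass this check. If it accepted
a solution of every realizable specification, then $\Synth(l,q,r)$ would be
recursively enumerable. No $\Pi^0_1$-complete problem is.
\end{proof}

\section{Extension to Auxiliary Variables}
\label{sec:bits}

A protocol with $b$ \emph{auxiliary bits} has local states in
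$\Z_m\times\{0,1\}^b$. The extra bits are read together with $x_i$, and
their initial values are arbitrary. Such a protocol realizes a
specification if, on every ring, it has no livelock and its terminal
configurations project onto exactly the legitimate ones. Call a
specification \emph{satisfiable} if every ring has a legitimate
configuration. This is necessary for realization with any number of bits.

\begin{theorem}[Two bits suffice]
\label{thm:bits}
Let $l\ge1$, $q\ge1$ and $r=1$. Every satisfiable specification is realized
by a deterministic self-disabling protocol with two auxiliary bits, which
can be constructed in polynomial time. Hence realizability with two
auxiliary bits is decidable in these architectures. For $(1,1,1)$ it is
coNP-complete.
\end{theorem}

\subsection{The Protocol}

Let $P_0$ be a distinguished process, and call all others \emph{followers}.
The ring counts through its configurations in base $m$ and tests each one.
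The two bits store a \emph{control}. This is either a \emph{test} control,
$\ok$ or $\fail$, or a \emph{count} control, $\carry$ or $\idle$. To
\emph{increment} is to add one to $x_i$ and then set the control to
$\carry$ if the new value is $0$, and to $\idle$ otherwise.

Let $c$ be the control of a process and $c'$ that of its predecessor. Say
that a process $P_i$ of type $\tau$ \emph{passes} if $c'=\ok$ and
$(x_{i-1},x_i)\in L_\tau$. Followers use three rules.
\begin{enumerate}[nosep,label=(F\arabic*)]
\item If $c'$ is a test control, set $c$ to $\ok$ if the process passes and
to $\fail$ otherwise. The rule is enabled only if it changes $c$.
\item If $c'=\idle$ and $c\ne\idle$, set $c:=\idle$.
\item If $c'=\carry$ and $c$ is a test control, increment.
\end{enumerate}
The process $P_0$ uses two.
\begin{enumerate}[nosep,label=(D\arabic*)]
\item If $c$ and $c'$ are test controls and $P_0$ does not pass, increment.
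\item If $c$ and $c'$ are count controls and $(c',c)\ne(\carry,\idle)$, set
$c:=\ok$.
\end{enumerate}
The protocol is deterministic and self-disabling.

Several waves of moves may be in transit at once. A test could then return
to $P_0$ when $x_0$ no longer has the value that was tested. The exception
in (D2) ensures that this cannot go on forever.

\subsection{Termination and Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
\textbf{Terminal configurations.}
A disabled follower has the same kind of control as its predecessor. So in
a terminal configuration all controls are of one kind. Suppose they are
count controls. Since (D2) is disabled, $P_0$ has $\idle$ and $P_{K-1}$ has
$\carry$. But (F2) is disabled too, so all followers have $\idle$, a
contradiction. Thus all controls are test controls, and $P_0$ passes. Going
backwards with (F1), every process passes and every control is $\ok$.
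Conversely, a legitimate configuration with all controls $\ok$ is terminal.

\textbf{No livelock.}
Suppose there is one. Apply Lemma~\ref{lem:array} to the enlarged state
set, and call the entries $(0,t),\dots,(K-1,t)$ \emph{wave} $t$. The
process $P_0$ alternates between (D1) and (D2). A move of a follower gives
it the kind of control that its predecessor has. So count waves and test
waves alternate.

A count wave adds one to $\sum_{i=0}^{K-1}x_im^i$ modulo $m^K$. It ends
with $\carry$ exactly when the result is zero. A test wave leaves the
values unchanged. It ends with $\ok$ exactly when they satisfy the
predicates of all followers. Every configuration in $\Z_m^K$ thus occurs in
some count wave and in the test wave that follows it.

By Lemma~\ref{lem:array} with $i=K$, the process $P_0$ is enabled when it
has its state from wave $t+e-1$ and $P_{K-1}$ has its state from wave $t$.
These waves must be of the same kind, so $e-1=2j$ for an integer $j$. For
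all $t$, the value of $x_0$ in wave $t+2j$ exceeds its value in wave $t$ by
$j$ modulo $m$.

Choose a count wave $t$ whose result is zero. It ends with $\carry$, so by
(D2) the control of $P_0$ in wave $t+2j$ is $\carry$. Then $x_0=0$ in both
waves, and $j\equiv0\pmod m$. Hence $P_0$ always receives a wave while
holding the value that it had in that wave.

Now choose a test wave whose configuration is legitimate. When it arrives,
$P_0$ passes and is disabled. This is a contradiction.

\textbf{Deciding satisfiability.}
A nondeterministic automaton with $m^2$ states can read the types of
$P_1,\dots,P_{K-1}$ and guess a legitimate configuration, remembering $x_0$
and the latest value. Satisfiability is therefore an inclusion between
regular languages.

For $(1,1,1)$ the alphabet is unary. Deciding whether a unary
nondeterministic automaton accepts every word is coNP-complete~\cite{sm},
and disregarding the empty word does not change this. That gives membership
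in coNP. For hardness, take a unary automaton with initial states $I$ and
final states $F$. Use its transition relation as the predicate of the
followers and $F\times I$ as the predicate of $P_0$. The ring of size $K$
has a legitimate configuration exactly when the word of length $K-1$ is
accepted.
\end{proof}

This protocol can take exponentially many moves in $K$. Its purpose is to
show how little memory is needed. On symmetric rings a simpler construction
works for every radius.

\begin{proposition}
In the architecture $(0,1,r)$, a specification is realizable with auxiliary
bits if and only if some constant view $(\gamma,\dots,\gamma)$ satisfies
its predicate. One bit then suffices.
\end{proposition}

\begin{proof}
Necessity is Lemma~\ref{lem:constant} applied to the enlarged state set.
For sufficiency, let a process that is not in state $(\gamma,1)$ move to it
if its predicate fails, or its own bit is $1$, or its predecessor's bit is
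$1$. Each process moves at most once. The terminal configurations are the
legitimate ones with all bits $0$, and the one with $(\gamma,1)$
everywhere.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Synthesis of self-stabilizing rings.}
The closest results are those of Klinkhamer and
Ebnenasir~\cite{ke-synthesis,ek-topology}, described in the introduction.
Their undecidability result uses bidirectional communication. To our
knowledge, none of the unidirectional cases proved undecidable in
Theorem~\ref{thm:main} was previously settled. Mirzaie, Faghih, Jacobs and
Bonakdarpour~\cite{mirzaie} give cutoffs for closure and deadlock
conditions in symmetric networks, together with a sufficient condition for
convergence. Corollary~\ref{cor:limits} shows that, in our undecidable
architectures, every effective sufficient condition for convergence misses
all solutions of some realizable specification.

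\paragraph{Livelock verification and tilings.}
Theorem~\ref{thm:ke} builds on work on deterministic tile sets by
Kari~\cite{kari} and by Mazoyer and Rapaport~\cite{mr}. It does not by
itself imply hardness of synthesis, as Proposition~\ref{prop:symmetric}
shows. The additional step here is Proposition~\ref{prop:forcing}, which
removes the synthesizer's freedom to choose an easier protocol. Farahat's
product-graph test for self-disabling protocols~\cite{farahat} covers the
architecture $(1,1,1)$. By Corollary~\ref{cor:limits}, neither it nor any
sound refinement can certify a solution of every realizable specification
there. This does not conflict with its reported performance, since our
specifications are artificial.

\paragraph{Distributed synthesis and lossy systems.}
Synthesis from temporal specifications is undecidable for distributed
systems~\cite{pr} and for parameterized token rings~\cite{jb}. Such
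specifications can constrain the successive states of a process. Ours
describe only the terminal configurations, and for $(1,1,1)$ they consist
of two binary relations. Lemma~\ref{lem:array} and the block count in
Section~\ref{sec:radius} use the fact that a cyclic execution cannot lose a
resource that is never replenished. This principle also underlies Mayr's
undecidability results for lossy counter machines~\cite{mayr}. Spacing the
marks to avoid accidental sums is the standard device of Sidon-type sets.

\paragraph{Auxiliary memory.}
General constructions that add stabilization by adding state go back to Katz
and Perry~\cite{kp}. Auxiliary variables are also central to shadow/puppet
synthesis~\cite{ke-shadow}, and Gouda and Haddix~\cite{gh} stabilize a
unidirectional token ring with three bits per process. The alternation of
waves in Section~\ref{sec:bits} is the two-state form of Dijkstra's rule.
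That rule alone does not remove surplus tokens, and we use the search
counter to do the rest. The link between solvability of local constraints
at all sizes and unary automata appears in the work of Chang, Studen\'y and
Suomela~\cite{css}.

\section{Conclusion}
\label{sec:conclusion}

Without auxiliary variables, the decidability of silent synthesis on
unidirectional rings depends on two restrictions together: one process type
and one readable predecessor. If either is dropped, a local legitimacy
predicate can force all of its solutions to perform a prescribed
computation. With a distinguished process and one readable predecessor, two
spare bits reduce synthesis to satisfiability.

\paragraph{Future directions.}
\begin{enumerate}[nosep]
\item \textbf{One auxiliary bit.} For $(1,1,1)$, synthesis is undecidable
with no auxiliary bit and coNP-complete with two. We do not know its status
with one.
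\item \textbf{Several types and no distinguished process.} For $(0,q,1)$
with $q\ge2$, is it decidable whether some finite amount of auxiliary
memory suffices?
\item \textbf{Randomized schedulers.} The livelocks that simulate a table
use many tokens, which a random scheduler can destroy. Our lower bounds do
not address that model.
\end{enumerate}

\appendix
\section{A Detailed Example}
\label{sec:example}

Let $A=\{y,a,w\}$, with the single entry $f(y,a)=w$. There are seven marks,
so $m=10^7$. Take
\[
 y=1,\quad a=10,\quad w=100,\quad \bot_y=1000,\quad c_{y,a}=10^6,
\]
and use $10^4$ and $10^5$ for the other dead marks. The table guard $1$
allows the responses $100$ and $1000$. The alarm guard is
$1000+1-10=991$, and it requires $10^6$. The return guard is $10^6-9$, and
it requires $10$.

Consider a ring with one leader and $K-1\equiv-9\pmod m$. When the leader
holds $10$ and the counters have settled, the leader reads $1$. Both
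responses repair its own view. If it writes $100$, it next reads $91$,
which is not a guard, and the ring is legitimate. If it writes $1000$, it
next reads $991$ and must write $10^6$. It then reads $10^6-9$ and must
write $10$, which restarts the cycle. Every solution must therefore settle
at $100$ from the view $(1,10)$.

\begin{thebibliography}{99}

\bibitem{css}
Y.-J. Chang, J. Studen\'y and J. Suomela.
Distributed graph problems through an automata-theoretic lens.
\emph{Theoretical Computer Science} 951, 2023.

\bibitem{dijkstra}
E. W. Dijkstra.
Self-stabilizing systems in spite of distributed control.
\emph{Communications of the ACM} 17(11), 1974.

\bibitem{ek-topology}
A. Ebnenasir and A. Klinkhamer.
Topology-specific synthesis of self-stabilizing parameterized systems with
constant-space processes.
\emph{IEEE Transactions on Software Engineering} 47(3), 2021.

\bibitem{farahat}
A. Farahat.
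Practical livelock analysis in parameterized unidirectional rings.
arXiv:2603.21443, 2026.

\bibitem{fe-local}
A. Farahat and A. Ebnenasir.
Local reasoning for global convergence of parameterized rings.
In \emph{ICDCS}, 2012.

\bibitem{gh}
M. G. Gouda and F. F. Haddix.
The stabilizing token ring in three bits.
\emph{Journal of Parallel and Distributed Computing} 35(1), 1996.

\bibitem{jb}
S. Jacobs and R. Bloem.
Parameterized synthesis.
\emph{Logical Methods in Computer Science} 10(1), 2014.

\bibitem{kari}
J. Kari.
The nilpotency problem of one-dimensional cellular automata.
\emph{SIAM Journal on Computing} 21(3), 1992.

\bibitem{kp}
S. Katz and K. J. Perry.
Self-stabilizing extensions for message-passing systems.
\emph{Distributed Computing} 7(1), 1993.

\bibitem{ke-shadow}
A. Klinkhamer and A. Ebnenasir.
Shadow/puppet synthesis: a stepwise method for the design of
self-stabilization.
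\emph{IEEE Transactions on Parallel and Distributed Systems} 27(11), 2016.

\bibitem{ke-synthesis}
A. Klinkhamer and A. Ebnenasir.
Synthesizing parameterized self-stabilizing rings with constant-space
processes.
In \emph{FSEN}, 2017.

\bibitem{ke-verification}
A. Klinkhamer and A. Ebnenasir.
On the verification of livelock-freedom and self-stabilization on
parameterized rings.
\emph{ACM Transactions on Computational Logic} 20(3), 2019.

\bibitem{mayr}
R. Mayr.
Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science} 297, 2003.

\bibitem{mr}
J. Mazoyer and I. Rapaport.
Global fixed point attractors of circular cellular automata and periodic
tilings of the plane: undecidability results.
\emph{Discrete Mathematics} 199, 1999.

\bibitem{mirzaie}
N. Mirzaie, F. Faghih, S. Jacobs and B. Bonakdarpour.
Parameterized synthesis of self-stabilizing protocols in symmetric networks.
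\emph{Acta Informatica} 57, 2020.

\bibitem{pr}
A. Pnueli and R. Rosner.
Distributed reactive systems are hard to synthesize.
In \emph{FOCS}, 1990.

\bibitem{sm}
L. J. Stockmeyer and A. R. Meyer.
Word problems requiring exponential time.
In \emph{STOC}, 1973.

\end{thebibliography}

\end{document}
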